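# Unbounded Conservativeness of Rate-Free LPV Embeddings in Incremental Gain Analysis of Discrete-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental gain of a nonlinear system is commonly bounded by embedding its differential form in an LPV model with arbitrarily varying scheduling. The resulting bound depends on the realization, the embedding and the storage function, so one may hope to remove its conservativeness by choosing these well. In this paper, it is shown that this is impossible, even up to a constant factor. For every $K$, we construct a smooth single-input single-output system with finite memory and incremental $\ell_2$-gain at most one, such that this LPV model has gain at least $K$ for every realization on a convex invariant state set. The result holds for any state dimension, for sufficiently accurate approximate realizations, and for exact analysis of the LPV model. A similar obstruction holds for incremental passivity. For approximate realizations with bounded vector-valued inputs, the worst-case loss at memory $T$ lies between $c(\log T)^{1/5}$ and $3T^{1/4}$. In contrast, state-dependent storage on an extended delay line is asymptotically exact for finite-memory systems.

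## 1. Introduction

Incremental dissipativity applies the energy arguments of Willems (1972) to pairs of trajectories, which gives guarantees that do not depend on an operating point. For *Discrete-Time* (DT) nonlinear systems, Koelewijn and Tóth (2021) obtained a convex test by embedding the differential form in a *Linear Parameter-Varying* (LPV) model and searching for a constant quadratic storage function. The continuous-time counterpart is treated in Verhoek et al. (2023). Certified recurrent networks rely on the same type of storage (Revay et al., 2021).

The test is exact for linear systems and for memoryless maps. In the memoryless case, even certified network architectures are now known to be universal (Goujon, 2026; Murari et al., 2026). For nonlinear dynamic systems, the relation between external incremental properties and state-space certificates is much less clear (Sepulchre et al., 2022).

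Several remedies are available when the test is conservative. One can tighten the scheduling set. One can use non-quadratic storage functions $V(x-\tilde x)$, as Kousoulidis and Forni (2022) do for incremental $\mathcal L_1$-gains. Such storage functions can make the analysis of an arbitrarily switching linear model exact (Philippe et al., 2016). Finally, one can change coordinates or lift to a higher-dimensional realization. This raises the question of how much conservativeness is due to the LPV embedding itself.

Our main contribution is to show that all these remedies together cannot keep the loss bounded. To our knowledge, no earlier lower bound covers all realizations and all storage functions of the state difference. We assume that the state set is convex and invariant and that no bound on the scheduling rate is used. We also show that the state-dependent storage proposed by Koelewijn and Tóth (2021), and developed in Koelewijn et al. (2024), does certify our examples. State dependence therefore cannot be replaced by any combination of lifting and non-quadratic storage of the state difference.

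Section 2 defines the best bound that an embedding can give. Section 3 proves the main result and its consequence for passivity. Section 4 gives bounds that can be achieved, and Section 5 concludes.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or array and $\|\cdot\|_2$ for the $\ell_2$-norm. Moreover, $(a)_+=\max\{a,0\}$ and $\operatorname{sat}(a)=\min\{1,(a)_+\}$. The letters $C$ and $c$ in estimates denote positive absolute constants. Unless stated otherwise, $\mathbb E$ is a uniform average.

## 2. Problem Statement

Consider a DT system $\Sigma$,

$$x(k+1)=f(x(k),w(k)),\qquad z(k)=h(x(k),w(k)),\qquad x(0)=x_0, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal W\subseteq\mathbb R^{n_w}$ are convex, $x_0\in\mathcal X$ and $f(\mathcal X\times\mathcal W)\subseteq\mathcal X$. The maps $f,h$ are continuously differentiable on a neighborhood of $\mathcal X\times\mathcal W$.

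The incremental gain $\gamma_{\rm i2}(\Sigma)$ is the $\ell_2$ Lipschitz constant of $w\mapsto z$. The system has *memory $T$* if $z(k)$ is a fixed function of $w(k-T),\dots,w(k)$, with $w=0$ at negative times. The differential form of (1) is

$$\delta x(k+1)=A_\delta\,\delta x(k)+B_\delta\,\delta w(k),\qquad \delta z(k)=C_\delta\,\delta x(k)+D_\delta\,\delta w(k), \tag{2}$$

where the matrices are the Jacobians of $f$ and $h$ at $(x_k,w_k)$.

**Definition 1 (LPV gain).** The gain $\gamma_{\rm LPV}(\Sigma)$ is the supremum of the $\ell_2$-gain of (2), with $\delta x(0)=0$, over all sequences $(x_k,w_k)$ in $\mathcal X\times\mathcal W$. These sequences, called schedules, need not satisfy (1).

Any LPV embedding of (2) on $\mathcal X\times\mathcal W$ without rate bounds admits all these schedules. Hence, no valid analysis of such an embedding returns less than $\gamma_{\rm LPV}$. The first part of the next lemma adapts the extremal storage construction of Philippe et al. (2016).

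**Lemma 2 (Storage functions).** *Consider the inequality*

$$V\big(f(x,w)-f(\tilde x,\tilde w)\big)+|h(x,w)-h(\tilde x,\tilde w)|^2\le V(x-\tilde x)+\gamma^2|w-\tilde w|^2 \tag{3}$$

*for all $x,\tilde x\in\mathcal X$ and $w,\tilde w\in\mathcal W$.*

1. *If $\gamma>\gamma_{\rm LPV}$, then (3) holds with $V=\|\cdot\|^2$, where $\|\cdot\|$ is a seminorm with values in $[0,\infty]$.*
2. *If $\mathcal X,\mathcal W$ are open and (3) holds for some $V\ge0$ with $V(0)=0$, then $\gamma_{\rm LPV}\le\gamma$.*

**Proof.** Let $V(\xi)$ be the supremum of $\sum_k(|\delta z(k)|^2-\gamma^2|\delta w(k)|^2)$ over all finite horizons, schedules and inputs, with $\delta x(0)=\xi$. For a fixed horizon and schedule, the supremum over inputs is a positive semidefinite quadratic form in $\xi$. Thus $\sqrt V$ is a supremum of seminorms, and $V$ is convex and lower semicontinuous. By construction,

$$V(A_\delta\xi+B_\delta\omega)+|C_\delta\xi+D_\delta\omega|^2\le V(\xi)+\gamma^2|\omega|^2 .$$

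Integrating along the segment from $(\tilde x,\tilde w)$ to $(x,w)$ and applying Jensen's inequality gives (3).

For the second part, fix a finite schedule. Put $\Delta_0=0$ and $\Delta_{k+1}=f(x_k+\Delta_k,w_k+\epsilon\,\delta w(k))-f(x_k,w_k)$. Sum (3) over $k$, divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

The gain $\gamma_{\rm i2}$ depends only on the input-output map, while $\gamma_{\rm LPV}$ depends on the realization. We ask whether a realization with $\gamma_{\rm LPV}\le C\gamma_{\rm i2}$ always exists.

## 3. Conservativeness of the LPV Embedding

### 3.1 Main Result

**Theorem 3 (Unbounded loss).** *For every $K\ge1$, there exist a smooth single-input single-output system $\Sigma$ with finite memory and $\gamma_{\rm i2}(\Sigma)\le1$, a finite set of finite input sequences, and $\epsilon>0$, with the following property. Let $\hat\Sigma$ be any system (1), of any order, that admits these inputs and reproduces the responses of $\Sigma$ to them within $\epsilon$ at each instant. Then*

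$$\gamma_{\rm LPV}(\hat\Sigma)\ge K .$$

*If the input may be vector-valued, the memory of $\Sigma$ can be taken at most $\exp(CK^5)$.*

The proof uses test signals indexed by a graph. Each output measures progress along certain paths by reading $b$ inputs that jump on nested dyadic grids. Under (3), states may be averaged, and this reduces the cost of these jumps by a factor $\sqrt b$. The outputs produced by averaged states must therefore increase along the edges themselves. All outputs share the same edges, which forces a large gain.

The true system avoids this cost. An input that forces one output to increase along an edge is visible to a group of earlier outputs, and these stay almost constant along that edge.

### 3.2 Test Signals

Fix an integer $b\ge2$ and set

$$H=b^2,\quad \nu=2^{b+6},\quad r=b\nu,\quad n_0=2H(\nu+1)(32r)^2,\quad M=b^{2H}n_0^2,$$

$$N=\nu M,\quad m=N^2,\quad \kappa=bN,\quad R=216\kappa^2,\quad R_0=\kappa R,\quad R_1=4(R_0+2R).$$

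**Timing.** Take $m$ complete $b$-ary trees of height $H$. We use $t$ for internal nodes and $c$ for non-root nodes. The parent of $c$ is $\bar c$, and the children of each node are given ranks $i(c)=1,\dots,b$. Let $\mathcal D_c$ be the set of internal nodes in the subtree rooted at $c$, including $c$ if it is internal. Define

$$a_t=b^{-\operatorname{depth}(t)/2},\qquad \tau_c=2^{i(c)}M,\qquad L_c=a_{\bar c}\tau_c/b .$$

Then

$$\sum_t a_t^2=b^2m,\qquad \sum_c L_c^2\le mN^2/32^2. \tag{4}$$

First, an input $\eta$ is applied. Then the roots are visited one after another. A visit to a node consists of three steps:

1. If it is a non-root node $c$, apply an input $v_c$.
2. Visit its children in order of decreasing rank.
3. If it is an internal node $t$, apply a scalar input $q_t$ and produce a scalar output $z_t$.

Each input takes one time step. Internal nodes are ordered by their output times, so descendants precede their ancestors.

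**A base graph.** Let $\mathcal S_c=\{0,\dots,N-1\}^{\mathcal D_c}$. An edge $p$ is a tuple consisting of

- a *stage* $j_t\in\{0,\dots,N-1\}$ for every $t$;
- a binary array $\lambda_c$, with rows $l\in\{0,\dots,\nu\}$ and columns $s\in\mathcal S_c$, for every $c$.

Put $s_c=(j_t)_{t\in\mathcal D_c}$. Let $\lambda_c^n(p)$ be $\lambda_c$ with the entries $(l,s_c)$, $l<n$, flipped. The indices $n=\lfloor j_{\bar c}/\tau_c\rfloor$ and $n=\lfloor j_{\bar c}/\tau_c\rfloor+1$ are called *admissible*.

The edge $p$ has an even end and an odd end. Each end is the vertex given by the following data:

- for every $t$, the number $y_t\in\{j_t,j_t+1\}$ of that parity;
- for every $c$, the rows $l$ of $\lambda_c^n(p)$ with $|l-y_{\bar c}/\tau_c|\ge2$, where $n$ is admissible.

We call these rows *stored*. They do not depend on the choice of $n$, since the two admissible arrays differ only in row $\lfloor j_{\bar c}/\tau_c\rfloor$. Ends with equal data are identified. Let $U_0$ be a connected component of this finite multigraph.

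**A Euclidean cover.** Since free groups are residually finite, $U_0$ has a finite connected cover $U_1$ of girth greater than $R_1$. Let $\mathcal E$ be its edge set. We pass to the mod-2 homology cover $U$ of $U_1$, as in Arzhantseva et al. (2012). Its vertices are the vectors $u\in\{0,1\}^{\mathcal E}$ of edge-traversal parities of walks from a fixed base vertex. The vector determines the endpoint of the walk, and extending the walk by one edge flips one coordinate. Edges and vertices of $U$ inherit their data from $U_0$.

The graph distance in $U$ satisfies

$$d(u,u')=|u-u'|^2\quad\text{whenever either side is at most }R_1. \tag{5}$$

Indeed, $|u-u'|^2\le d(u,u')$ always holds. If at most $R_1$ coordinates differ, they form a forest in $U_1$ with at most two vertices of odd degree. This forest is a path, and it lifts to a path from $u$ to $u'$. Moreover, balls of radius at most $R_1/4$ are trees whose edges have distinct coordinate directions.

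Define

$$\sigma_t(p)=\big((j_{t'})_{t'<t},\ (\lambda_c)_{\bar c\le t}\big).$$

A *$t$-sheet* is a connected component of the subgraph of $U$ formed by the edges with a given value of $\sigma_t$. Each $t$-sheet lies in a unique $t'$-sheet for every $t'<t$. Two vertices of a sheet differ only in coordinates carrying its value of $\sigma_t$. Hence, a sheet contains every geodesic of length at most $R_1$ between its vertices. We number the sheets $Y$ by distinct integers $\#Y$.

**The signals.** Let $\beta=(\beta_c)$ be a vector of bits. For a node $c$ of rank $i$, let $c_1,\dots,c_i=c$ be the children of $\bar c$ of ranks $1,\dots,i$. Put

$$\pi_c=\sum_{l=1}^{i}2^{l-1}\beta_{c_l},\qquad n_c(p,\beta)=\left\lfloor\frac{\lfloor j_{\bar c}/M\rfloor+\pi_c}{2^i}\right\rfloor .$$

This index is admissible. For an end $u$ of an edge $p$ of $U$, the test input $w(u,p,\beta)$ is

$$\eta=\sqrt{bm}\,u,\qquad v_c=L_c\,\lambda_c^{n_c(p,\beta)}(p),\qquad q_t=\Lambda_0\cdot\#(\text{$t$-sheet of }p),$$

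where $\Lambda_0$ is a large constant fixed in Section 3.4. For $\beta=0$, we prescribe the outputs

$$z_t=\Gamma_t(j_t):=\sum_{\bar c=t}L_c\lfloor j_t/\tau_c\rfloor . \tag{6}$$

As every $\tau_c$ divides $N/2$,

$$\Gamma_t(j+N/2)-\Gamma_t(j)=a_tN/2. \tag{7}$$

### 3.3 A Lower Bound for All Realizations

**Lemma 4.** *Suppose that a system (1) reproduces the output vector (6) within Euclidean distance one on every input $w(u,p,0)$. Then $\gamma_{\rm LPV}\ge\sqrt b/8$. This remains true if all inputs have a common prefix, or if vectors are applied one entry at a time.*

**Proof.** Suppose that $\gamma_{\rm LPV}<\gamma<\sqrt b/8$, and take the seminorm of Lemma 2.

*Step 1: Averaged trajectories.* For fixed $(u,p)$, drive one copy of the system by each input $w(u,p,\beta)$. When the visit to $c$ ends, replace the states of any two copies that differ only in $\beta_c$ by their mean. This mean lies in $\mathcal X$, and no later input depends on $\beta_c$. Denote the resulting outputs by $\zeta_t(u,p,\beta)$.

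By convexity, averaging does not increase the mean squared distance between two such families of states. Hence (3) can be summed across the averaging operations. For the two ends $u,u'$ of $p$, only $\eta$ differs, so

$$\mathbb E_\beta\sum_t|\zeta_t(u,p,\beta)-\zeta_t(u',p,\beta)|^2\le\gamma^2bm. \tag{8}$$

We can also compare with the ordinary trajectory for $w(u,p,0)$. The inputs $v_c$ then differ by at most $L_c$, so (4) gives

$$\Big(\mathbb E_\beta\sum_t|\zeta_t(u,p,\beta)-\Gamma_t(j_t)|^2\Big)^{1/2}\le\frac{\gamma N\sqrt m}{32}+1. \tag{9}$$

*Step 2: Chains.* Fix $t$ and $\beta$. For a base edge $p$ with $j_t<N-1$, define $p^+$ as follows. Increase $j_t$ by one. For every $c$ with $t\in\mathcal D_c$, choose the new array so that

$$\lambda_c^n(p^+)=\lambda_c^n(p),\qquad n=n_c(p,\beta).$$

Leave all other data unchanged.

The edges $p$ and $p^+$ share their end with $y_t=j_t+1$. For $t\in\mathcal D_c$, the stored rows agree by definition. For a child $c$ of $t$, they agree because $\lfloor(j_t+1)/\tau_c\rfloor$ is admissible for both edges. No other rows are affected.

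The map $p\mapsto p^+$ is a bijection between consecutive stages, and it lifts to $U$ through the shared vertex. It therefore partitions the edges of $U$ into chains $p_0,\dots,p_{N-1}$ with $j_t(p_j)=j$.

*Step 3: Passing to the next edge.* At the shared vertex $u$, we claim that

$$|\zeta_t(u,p^+,\beta)-\zeta_t(u,p,\beta)|\le\begin{cases}\gamma a_tM/\sqrt b,& M\mid j_t+1,\\ 0,&\text{otherwise.}\end{cases} \tag{10}$$

The edge $p^+$ depends only on bits that have not been averaged when $z_t$ is produced. It is thus the same for all copies that contribute to these two outputs. Also, $\sigma_t(p^+)=\sigma_t(p)$, so both edges lie in the same $t$-sheet. Up to the output time of $t$, corresponding inputs therefore differ only in the $v_c$ with $\bar c=t$. If $M\nmid j_t+1$, they do not differ at all.

Otherwise, put $\ell=a_tM/b$. For the child $c$ of rank $i$, let $I_i$ be the indicator that $2^i$ divides $(j_t+1)/M+\pi_c$, and let $I_0=1$. The inputs $v_c$ differ by $2^i\ell I_i$ in norm. The mean of $I_i$ over $\beta_c$ is $I_{i-1}/2$.

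We show by downward induction that, after averaging over this $\beta_c$, the distance between corresponding states is at most

$$\gamma\ell\,2^{i-1}\sqrt{b-i+1}\;I_{i-1}.$$

Before $v_c$ is applied, the distance is at most $\gamma\ell\,2^i\sqrt{b-i}\,I_i$. By (3), it is at most $\gamma\ell\,2^i\sqrt{b-i+1}\,I_i$ afterwards. The rest of the visit uses equal inputs and averages over bits on which $I_i$ does not depend, so this bound persists. Averaging over $\beta_c$ completes the induction. For $i=1$, the bound is $\gamma\ell\sqrt b$, and (3) gives (10).

*Step 4: Summation.* For an edge $p$ with ends $u,u'$, put

$$d_t=|\zeta_t(u,p,\beta)-\zeta_t(u',p,\beta)|,\qquad e_t=\sum_{u''\in\{u,u'\}}|\zeta_t(u'',p,\beta)-\Gamma_t(j_t)|.$$

Follow a chain from stage $j<N/2$ to stage $j+N/2$. The terms (10) contribute at most $\gamma a_tN/(2\sqrt b)\le a_tN/4$. By (7),

$$\frac{a_tN}{4}\le e_t(p_j)+e_t(p_{j+N/2})+\sum_{l=0}^{N-1}d_t(p_l).$$

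Averaging over $j$, the chains and $\beta$ gives

$$a_t/4\le(2/N)\,\mathbb E_{p,\beta}\,e_t+\mathbb E_{p,\beta}\,d_t .$$

Take the Euclidean norm over $t$ and use (4), (8) and (9). This yields

$$\frac{b\sqrt m}{4}\le\frac{\gamma\sqrt m}{8}+\frac4N+\gamma\sqrt{bm},$$

which contradicts $\gamma<\sqrt b/8$. A common prefix or entrywise application of the inputs changes none of the summed inequalities. ∎

### 3.4 A Causal Map with Bounded Gain

**Lemma 5.** *For sufficiently large $\Lambda_0$, there is a bounded causal map $G:(\eta,v,q)\mapsto(z_t)$, defined for all inputs, that satisfies (6) on every $w(u,p,0)$. Its Lipschitz constant is at most an absolute constant $C_0$.*

**Proof.** We first define $G$ with a vertex $u$ in place of $\eta$. Write $\hat v_c=v_c/L_c$.

*Step 1: Flags.* For a nonnegative vector $\delta$ indexed by $\mathcal S_c$, put

$$\Phi_s(\delta)=\min\{\operatorname{sat}(8\delta_s-1),\ \operatorname{sat}(4-|\delta|/r)\}.$$

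This function is $8$-Lipschitz. It is nonzero for at most $(32r)^2$ columns $s$, and it equals one if $\delta_s\ge1/4$ and $|\delta|\le3r$.

Each entry $(l,s)$ of $v_c$ has two *flags* at $u$.

- The first is $\Phi_s(\delta)$, where $\delta$ lists the distances of the entries in row $l$ of $\hat v_c$ to $\{0,1\}$.
- The second is $\operatorname{sat}(|l-y_{\bar c}/\tau_c|-2)\,\Phi_s(\delta)$, where $\delta$ is the entrywise absolute difference between row $l$ of $\hat v_c$ and the row stored at $u$. It is zero if the row is not stored.

Let $\Psi_t(u,j,v)$ be the largest flag over all $c$ with $t\in\mathcal D_c$, all rows, and all columns whose $t$-component equals $j$. It is nonzero for at most $n_0$ values of $j$. Define

$$\hat y_t(u,v)=\sum_{0\le j<y_t(u)}\big(1-\Psi_t(u,j,v)\big),$$

so that $0\le y_t-\hat y_t\le n_0$.

A row stored at both ends of an edge has the same value at both. Each flag therefore changes by at most $1/(2M)$ along an edge. For the ends $u,u'$ of $p$, in either order, this gives

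$$|\hat y_t(u)-\hat y_t(u')|\le1-\Psi_t(u,j_t,v)+n_0/M. \tag{11}$$

For any two vertices with $y_t(u)=y_t(u')$, it gives

$$|\hat y_t(u)-\hat y_t(u')|\le n_0\min\{1,d(u,u')/M\}. \tag{12}$$

*Step 2: The output on a sheet.* Let $\mathcal A_t$ consist of the pairs $(y,\omega)$, with $y\in[0,N]$ and $\omega=(\omega_{c,l})_{\bar c=t,\,0\le l\le\nu}$ binary, such that

$$\omega_{c,l}=1\ \text{ if }\ l\le y/\tau_c-4,\qquad \omega_{c,l}=0\ \text{ if }\ l\ge y/\tau_c+4 .$$

On this set, put $\Theta_t(y,\omega)=\sum_{c,l}L_c\omega_{c,l}$. The contribution of child $c$ is within $5L_c$ of $a_ty/b$. Summing over the children at which $\omega$ and $\omega'$ differ, and using that $L_c$ doubles with the rank, we obtain

$$|\Theta_t(y,\omega)-\Theta_t(y',\omega')|\le a_t|y-y'|+20\max_{c,l}L_c|\omega_{c,l}-\omega'_{c,l}|. \tag{13}$$

Also, $0\le\Theta_t\le2a_tN$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). After truncation, $\Theta_t$ thus extends to all real $(y,\omega)$ with both bounds preserved.

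A $t$-sheet $Y$ determines $\lambda_c$ and $s_c$ for every child $c$ of $t$. For a vertex $u$ of $Y$, define

$$\omega_{c,l}(v)=\operatorname{sat}\big(2|(\hat v_c-\lambda_c)_{l,s_c}|-\tfrac12\big),\qquad \chi(v)=\operatorname{sat}\big(2-\max_{\bar c=t}|\hat v_c-\lambda_c|/r\big),$$

$$g_Y(u,v)=\chi(v)\,\Theta_t\big(\hat y_t(u,v),\omega(v)\big).$$

By (11) and (13), $g_Y$ changes by at most $2a_t$ along an edge of $Y$.

*Step 3: The joint change along an edge.* Fix $v$ and an edge $p$ with ends $u,u'$. Let $Y_t$ be its sheets. We claim that

$$\sum_t|g_{Y_t}(u,v)-g_{Y_t}(u',v)|^2\le9bm. \tag{14}$$

Call $c$ *flagged* if some flag at $u$ in column $s_c(p)$ equals one. We distinguish three cases for $t$.

(a) *No child of $t$ is flagged.* Then the difference is zero. This is clear if $\chi(v)=0$. Otherwise, all deviation rows of the children have norm at most $2r+1\le3r$. The first flags show that every entry in column $s_c$ is within $1/4$ of $\{0,1\}$, so $\omega(v)$ is binary. The second flags show that $\omega_{c,l}=1$ for $l\le y_t(u)/\tau_c-3$ and $\omega_{c,l}=0$ for $l\ge y_t(u)/\tau_c+3$. Since $n_0+1\le\tau_c$, we have $(\hat y_t,\omega)\in\mathcal A_t$ at both ends. On $\mathcal A_t$, the function $\Theta_t$ depends only on $\omega$.

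(b) *Some $c$ with $t\in\mathcal D_c$ is flagged.* Then $\Psi_t(u,j_t,v)=1$, and (11) bounds the difference by $a_tn_0/M$.

(c) *Neither holds.* Choose a flagged child of $t$. It has no flagged proper ancestor, so the children chosen for different $t$ form an antichain. Their weights $b^{-\operatorname{depth}}$ sum to at most $m$. Hence $\sum a_t^2\le bm$ over the nodes in this case.

The sum in (14) is thus at most $4bm+b^2mn_0^2/M^2\le9bm$.

*Step 4: Extension to all vertices.* For a $t$-sheet $Y$, let $Y^{t'}$ be the $t'$-sheet containing it, and put

$$\theta_Y(q)=\big(1-2\max_{t'\le t}|q_{t'}/\Lambda_0-\#Y^{t'}|\big)_+ .$$

Define

$$G_t(u,v,q)=\sum_{t\text{-sheets }Y}\theta_Y(q)\,\big(1-d(u,Y)/R_0\big)_+\;g_Y(\operatorname{pr}_Yu,v),$$

where $\operatorname{pr}_Yu$ is the nearest vertex of $Y$. It is unique at the distances that matter, because $Y$ meets each ball of radius $R_0+2R$ in a subtree. For fixed $q$, at most one $t$-sheet $Y_t$ has nonzero weight, and these sheets decrease with $t$. By (4), $|G|\le2\kappa\sqrt m$.

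For large $\Lambda_0$, the map $G$ is $1$-Lipschitz in $q$. For a change $\Delta v$ in $v$, the definitions give

$$|\Delta G_t|\le41\max_{\bar c=t}|\Delta v_c|+\frac{8bn_0}{M}|\Delta v^{(t)}|,$$

where $v^{(t)}$ collects the inputs of the tree containing $t$. Here, $\omega$ contributes $40$, $\chi$ contributes $2a_tN/(rL_c)\le1$, and $\hat y_t$ contributes the last term. Different nodes have disjoint sets of children, and each tree has at most $b^H$ outputs. Thus $G$ is $42$-Lipschitz in $v$.

*Step 5: Dependence on the vertex.* Fix $v$ and $q$, and let $1\le d(u,u')\le d\le R$. The change of the distance factors contributes at most $2\kappa\sqrt m\,R/R_0=2\sqrt m$ to $|G(u)-G(u')|$.

The remaining change of $G_t$ is bounded by the increment of $g_{Y_t}$ along $J_t$, the part of the geodesic from $u$ to $u'$ formed by edges of $Y_t$. The $J_t$ are nested subpaths, possibly empty. Let $t^+$ be the next output node, with $J_{t^+}$ empty for the last one. We split $J_t$ into $J_t\setminus J_{t^+}$ and $J_{t^+}$.

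Suppose that $J_t\setminus J_{t^+}$ has $\ell_t$ edges. It consists of at most two subpaths, so it contributes at most $\min\{2a_t\ell_t,4a_tN\}$. Since $\sum_t\ell_t\le d$, the squares of these contributions sum to at most $8Nd$.

Next, choose an edge $p^*$ common to all nonempty $J_{t^+}$. On $J_{t^+}$, the stage $j_t$ is constant. Each of its vertices thus has the same $y_t$ as the end of $p^*$ of equal parity. By (12), the increment along $J_{t^+}$ is at most the increment along $p^*$ plus $2a_tn_0\min\{1,d/M\}$.

Together with (14), this gives

$$|G(u)-G(u')|\le\Omega(d):=C\Big(\sqrt{bm}+\sqrt{Nd}+bn_0\sqrt m\,\min\{1,d/M\}\Big).$$

By the choice of $M$ and $m$,

$$\sum_{d=1}^{R}\frac{\Omega(d)^2}{d^2}\le C\Big(bm+N\log R+\frac{b^2n_0^2m}{M}\Big)\le Cbm. \tag{15}$$

*Step 6: Extension to all inputs.* With the weights $\alpha_u$ of Lemma 9 in Appendix A, put

$$G(\eta,v,q)=\sum_u\alpha_u\big(\eta/\sqrt{bm}\big)\,G(u,v,q).$$

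By (15) and $|G|\le2\kappa\sqrt m$, this map is $C$-Lipschitz in $\eta$. The bounds in $v$ and $q$ persist. The map is causal, since $G_t$ uses only $\eta$, the $q_{t'}$ with $t'\le t$, and the $v_c$ with $\bar c=t$ or $t\in\mathcal D_c$.

On $w(u,p,0)$, only the vertex $u$ and the sheets of $p$ contribute, and all cutoff factors equal one. Moreover, $\omega_{c,l}$ is the indicator of $l<n_c(p,0)$, and $(\hat y_t,\omega)\in\mathcal A_t$. This gives (6). ∎

### 3.5 Proof of Theorem 3

For a single-input system, apply each vector input one entry at a time. Otherwise, pad the inputs to a common dimension. Let $T_0$ be the resulting horizon, and write $G^{[l]}$ for the output at step $l$, which is zero at steps without an output.

To obtain a time-invariant system, we start $G$ with a large isolated pulse. Define

$$\vartheta_{s,k}=\min\Big\{\operatorname{sat}\big(|w(s)|/\Lambda-2\big),\ \min_{s-T_0\le l\le k,\ l\ne s}\operatorname{sat}\big(2-|w(l)|/\Lambda\big)\Big\},$$

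$$z(k)=\sum_{s=k-T_0}^{k-1}\vartheta_{s,k}\;G^{[k-s]}\big(w(s+1),\dots,w(k)\big).$$

This system has memory $2T_0$. For any input, starting times with nonzero weight are more than $T_0$ apart, so the corresponding windows are disjoint. Splitting an output difference into the change of $G$ and the change of $\vartheta$ bounds the incremental gain by

$$C_0+2\sup|G|\sqrt{2T_0+1}/\Lambda .$$

Choose $\Lambda$ larger than the norms of all test samples, and such that this bound is at most $C_0+1$. A pulse of norm $3\Lambda$ followed by $w(u,p,0)$ then produces (6).

Next, average the output over independent, identically distributed perturbations of the input samples, with a smooth density of small support. This makes the output function smooth, preserves the gain bound and the zero equilibrium, and changes each test response by at most $1/2$.

Finally, divide the output by $C_0+1$. For sufficiently small $\epsilon$, Lemma 4 gives

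$$\gamma_{\rm LPV}(\hat\Sigma)\ge\frac{\sqrt b}{8(C_0+1)},$$

so $b=\lceil64(C_0+1)^2K^2\rceil$ suffices. With vector inputs, $T_0\le1+2mb^{H+1}$, and hence $\log(2T_0)\le Cb^2\log b\le CK^5$. ∎

### 3.6 Incremental Passivity

**Corollary 6.** *There is a single-input single-output system that is strictly incrementally passive from rest, such that no realization (1) with $\mathcal W=\mathbb R$ has a differential form that is passive under all schedules.*

**Proof.** Let $\mathcal H$ be the operator of Theorem 3 with $K=3$. Define the system through an auxiliary signal $a$ by

$$w=a+\tfrac12\mathcal Ha,\qquad z=a-\tfrac12\mathcal Ha .$$

As $\mathcal H$ has incremental gain at most one, the first equation determines $a$ causally and smoothly. For two trajectories from rest and any finite horizon,

$$\langle\Delta w,\Delta z\rangle\ge\tfrac34\|\Delta a\|_2^2\ge\tfrac13\|\Delta w\|_2^2 .$$

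Suppose that some realization satisfies $\sum_k\delta w(k)\delta z(k)\ge0$ for all schedules and horizons when $\delta x(0)=0$. Then $D_\delta\ge0$, so $w\mapsto(w+h(x,w))/2$ is a diffeomorphism of $\mathbb R$. Taking $a=(w+z)/2$ as input and $w-z$ as output gives a realization of $\mathcal H$ on the same state set. Under every schedule,

$$\|\delta w-\delta z\|_2\le\|\delta w+\delta z\|_2=2\|\delta a\|_2 .$$

This contradicts $K=3$. ∎

## 4. Achievable Performance Bounds

In this section, $\Sigma$ has memory $T\ge1$, unrestricted inputs and $\gamma_{\rm i2}(\Sigma)\le1$. Its output is $h(\xi,w)$, where $h$ is continuously differentiable and $\xi$ is the delay line of the last $T$ inputs.

We first bound the loss from above, using a state-affine lifting in the spirit of Sontag (1979) that is restarted periodically.

**Theorem 7 (Upper bound).** *Let $\mathcal W\ni0$ be compact and convex, and let $\epsilon>0$. There is a polynomial system (1) with $\gamma_{\rm LPV}\le3T^{1/4}$ whose output is within $\epsilon$ of that of $\Sigma$ at every instant, for all $\mathcal W$-valued inputs.*

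**Proof.** Approximate $h$ and its first derivatives on $\mathcal W^{T+1}$ by a polynomial, again denoted by $h$. As the memory is finite, we can ensure that all linearizations along $\mathcal W$-valued inputs have gain at most $1.01$.

Let $L=\lceil\sqrt T\rceil$. The state consists of $\xi$ and of probability measures $\mu_0,\dots,\mu_{L-1}$ on $\mathcal W^T$, represented by their moments up to the degree of $h$. The state set is convex. At each step, $\mu_0$ becomes the point mass at the updated $\xi$, and $\mu_{i+1}$ becomes the image of $\mu_i$ under the delay-line update with input $w$. The output is

$$z=\frac1L\sum_{i=0}^{L-1}\int h(\cdot,w)\,d\mu_i .$$

Starting from rest, all measures are point masses at $\xi$, so $z=h(\xi,w)$.

Fix any schedule. Let $\delta z^s$ be the differential response, before division by $L$, of the measure started at time $s$. It is supported on $[s,s+L)$. It is the sum of the response to $\delta\xi(s)$ and the responses to $\delta w(l)$ for $s\le l<s+L$.

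After the start, the update and the output are linear in the measure. Each of these responses is therefore an average of linearizations along actual input sequences. Hence,

$$\|\delta z^s\|_2\le1.01\Big(|\delta\xi(s)|+\sum_{s\le l<s+L}|\delta w(l)|\Big).$$

For $s$ in one residue class modulo $L$, the supports are disjoint, and each input sample occurs in at most $\lceil T/L\rceil\le L$ of the $\delta\xi(s)$. Each class thus has gain at most $2.02\sqrt L\le3T^{1/4}$. The output is the average over the classes. ∎

The loss disappears if the storage matrix may depend on the state. The following short argument uses dependence on a finite past, as in Lee and Dullerud (2006).

**Proposition 8 (State-dependent storage).** *Realize $\Sigma$ by a delay line of length $n+T$, with $n\ge1$. There is a bounded, uniformly positive definite $P(x)$ such that $V=\delta x^\top P(x)\delta x$ satisfies, along trajectories of (1),*

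$$V(k+1)-V(k)\le\Big(1+\frac{T+1}{n}\Big)|\delta w(k)|^2-|\delta z(k)|^2 .$$

**Proof.** For $0\le l\le n$, put

$$E_l(k)=\sum_{i=1}^{l+T}|\delta w(k-i)|^2-\sum_{i=1}^{l}|\delta z(k-i)|^2 .$$

This is a quadratic form in $\delta x(k)$ with coefficients depending on $x(k)$. It is nonnegative because $\gamma_{\rm i2}\le1$. For $l\ge1$,

$$E_l(k+1)=E_{l-1}(k)+|\delta w(k)|^2-|\delta z(k)|^2 .$$

The claim follows by telescoping, with

$$nV=\sum_{l=1}^nE_l+\sum_{i=1}^T(T+1-i)|\delta w(k-i)|^2+|\delta x|^2 .\qquad∎$$

## 5. Conclusion

We have shown that rate-free LPV embedding of the differential form can overestimate the incremental $\ell_2$-gain by an arbitrarily large factor, simultaneously for all realizations on convex invariant state sets. On open convex sets, the same holds for every storage function $V(x-\tilde x)$. State-dependent quadratic storage certifies the same systems with a gain arbitrarily close to one.

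The examples are extremely large, and they do not indicate how conservative the embedding is for typical low-order models. Embeddings with rate bounds are not covered. The exact growth of the worst-case loss with the memory, between $(\log T)^{1/5}$ and $T^{1/4}$ for vector-valued inputs, remains open.

## Appendix A. Interpolation from the Graph

Let $\mathcal V\subset\{0,1\}^{\mathcal E}$ be the vertex set of $U$.

**Lemma 9.** *There are functions $\alpha_u:\mathbb R^{\mathcal E}\to[0,1]$, $u\in\mathcal V$, with $\sum_u\alpha_u\le1$ and $\alpha_u(u)=1$, such that the following holds. Suppose that $F:\mathcal V\to\mathbb R^n$ satisfies $|F(u)-F(u')|\le\Omega(d)$ whenever $d(u,u')\le d\le R$. Then $\sum_u\alpha_uF(u)$ has Lipschitz constant at most*

$$\frac{\sup|F|}{\kappa}+108\Big(\sum_{d=1}^R\frac{\Omega(d)^2}{d^2}\Big)^{1/2}.$$

**Proof.** Let $\phi(a)=3\operatorname{sat}(3a-1)-1$, applied coordinatewise. This function is $9$-Lipschitz, equals $-1$ for $a\le1/3$, and equals $2$ for $a\ge2/3$.

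Suppose that $|\eta-u_0|<2\kappa$ for some $u_0\in\mathcal V$. Let $\mathcal B$ be the graph ball of radius $200\kappa^2$ about $u_0$. It is a tree with distinct edge directions, so its vertices are affinely independent. Let $\Pi(\eta)$ be the Euclidean projection of $\phi(\eta)$ onto their convex hull. It is the mean of a unique probability measure $\mu$ on the vertices of $\mathcal B$.

*Locality.* For $u$ in the support of $\mu$, optimality gives

$$\langle\phi(\eta)-\Pi(\eta),\,u-u_0\rangle\ge0 .$$

At most $36\kappa^2$ coordinates of $\eta$ differ from those of $u_0$ by more than $1/3$. Each of them contributes at most $2$ to this inner product. Every other coordinate in which $u$ and $u_0$ differ contributes at most $-1$. Hence $d(u,u_0)\le108\kappa^2$.

By (5), two possible centers $u_0$ are at graph distance less than $16\kappa^2$. Both projections therefore lie in the convex hull of the intersection of the two balls, so they coincide. Thus $\mu$ does not depend on the center, and $\Pi$ is locally $9$-Lipschitz. If $\eta\in\mathcal V$, then $\mu$ is the point mass at $\eta$.

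*Averaging.* Let $X$ and $X'$ be independent, each being the tree median of three independent samples from $\mu$. Let $A(x,x')$ be the average of $F$ over the vertices of the geodesic from $x$ to $x'$. Define $\hat F(\eta)$ as the expectation of $A(X,X')$. All vertices involved lie in the ball of radius $108\kappa^2$ about $u_0$, whose diameter is at most $R$.

Root this ball at a vertex $x'$. For an edge $e$, let $e^-$ and $e^+$ be its near and far ends, and put $d_e=d(e^+,x')$. The mass of $\mu$ beyond $e$ is $o_e=|\Pi_e-x'_e|$. The median $X$ lies beyond $e$ with probability $3o_e^2-2o_e^3$. The expectation of $A(X,x')$ therefore equals

$$F(x')+\sum_e(3o_e^2-2o_e^3)\big(A(e^+,x')-A(e^-,x')\big),$$

and $|A(e^+,x')-A(e^-,x')|\le\Omega(d_e)/d_e$. For each $d$, we have $\sum_{d_e=d}o_e\le1$.

Locally, $\hat F$ is a polynomial in $\Pi$. By the symmetry of $A$ and the Cauchy–Schwarz inequality, its derivative in a direction $\dot\Pi$ has norm at most

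$$2\max_{x'}\sum_e6o_e|\dot\Pi_e|\frac{\Omega(d_e)}{d_e}\le12|\dot\Pi|\Big(\sum_{d=1}^R\frac{\Omega(d)^2}{d^2}\Big)^{1/2}.$$

Finally, multiply $\hat F$ by $(1-\operatorname{dist}(\eta,\mathcal V)/\kappa)_+$ and extend it by zero. The result has the form $\sum_u\alpha_u(\eta)F(u)$, with weights that do not depend on $F$. It satisfies the stated Lipschitz bound locally, and hence on all of $\mathbb R^{\mathcal E}$. ∎
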